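# Two-Sided Conditioning of Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot's conditioning theorem bounds the excess of a perturbed solution set over a fixed one, for perturbations with connected sublevel sets. For the same perturbations, we obtain two-sided estimates in which both problems may vary. The reference function needs only a finite infimum and one bounded sublevel set above it. In dimension $n$, the $\epsilon$-solution sets obey a Hölder estimate of exponent $1/n$ in the Hausdorff distance, for all small $\epsilon$ outside a set of prescribed measure. For quasiconvex functions on Euclidean space, the exponent is $2/(n+1)$. In dimension $n$, we also construct a Lipschitzian multifunction whose values contain all minimizers and lie within $\eta$ of the $\epsilon$-minimizers, with a constant of order $\eta^{-n}(1+\eta/\epsilon)$. For $n\ge2$, both exponents and this order are optimal. For quasiconvex perturbations on any normed space, one can take $\eta=0$, with a constant of order $1/\epsilon$.

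**Key Words.** Approximate solutions, best approximations, conditioners, epigraphical distance, Hausdorff distance, inf-connected functions, Lipschitzian multifunctions, quasiconvex functions, sensitivity analysis.

## 1. Introduction

A minimization problem is seldom solved with exact data, so one needs to know how far its solutions can move when the data change. Building on Attouch and Wets (Ref. 1), Penot gave the following answer (Ref. 2, Theorem 3.2); the notation is recalled in Section 2. Suppose that the set $S_f$ of minimizers of $f$ is nonempty and bounded, and that $f$ has an u.s.c. conditioner $\varphi$ with $\varphi(0)=0$. Then, for some $r>0$, every function $g$ with connected sublevel sets and with $d_r(f,g)$ small enough satisfies

$$|m_g-m_f|\le d_r(f,g),\qquad e(S_g,S_f)\le d_r(f,g)+\varphi(2d_r(f,g)).\tag{1}$$

The second inequality is sharp (Ref. 2, Example 3.1), but it has two limitations. It is one-sided, so it does not prevent solutions from being lost. It is also anchored at $f$, so it gives no modulus of continuity between two perturbations $g$ and $h$. For exact minimizers, neither limitation can be removed (see Ref. 2, Remark 3.1).

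For convex functions, both disappear when one passes to the $\epsilon$-solution sets, which depend on the function in a Lipschitzian way (Ref. 3; Ref. 4, Theorem 7.69). Without convexity, the best general estimates known to us are those of Royset (Refs. 5 and 6). They bound the excess of the $\epsilon$-solutions of one problem over the solutions of the other at a *larger* tolerance. Lipschitzian dependence of sublevel sets on the reparametrized level is equivalent to a Kurdyka–Łojasiewicz inequality (Ref. 7). Without such an assumption, continuity at generic levels is known (Ref. 8), but we know of no rate.

Here we remove both limitations for Penot's class of perturbations, in two ways. Neither requires a conditioner or the existence of minimizers.

In Section 3, we compare $\epsilon$-solution sets at the *same* tolerance. Theorem 3.1 contains (1) and adds, in any metric space, a two-sided Lipschitz estimate for the distance functions of these sets, averaged over $\epsilon$. In dimension $n$, it bounds their Hausdorff distance for most $\epsilon$, with exponent $1/n$ in general and $2/(n+1)$ in the Euclidean quasiconvex case. For $n\ge2$, both exponents are optimal, and an integral test describes exactly the rates that can be guaranteed for almost every $\epsilon$ in the general case.

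In Section 4, we avoid exceptional tolerances by enlarging the solution set. In finite dimensions, it can be enlarged, within distance $\eta$ of the $\epsilon$-solutions, to a Lipschitzian multifunction. We determine the order of the best constant for $n\ge2$. Connectedness of the sublevel sets is essential here. For quasiconvex functions, we obtain a constant independent of the dimension, in any normed space. Stable substitutes for optimal points have been built by other means for convex functions (Ref. 9) and for finite sets (Ref. 10).

Section 5 treats best approximation from nonconvex sets.

## 2. Localization and Interlacing of Approximate Solution Sets

Throughout, $(X,d)$ is a metric space with a base point $0$, and $B_r$ is the closed ball with center $0$ and radius $r$. Functions take their values in $\mathbb R\cup\{\infty\}$. We write

$$m_f:=\inf_X f,\qquad S_f(\epsilon):=[f\le m_f+\epsilon],\qquad S_f:=S_f(0).$$

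A function is *inf-connected* if its sublevel sets are connected, and *quasiconvex* if they are convex. A *conditioner* for $f$ is a function $\varphi$, always taken nondecreasing, such that $d(x,S_f)\le\varphi(f(x)-m_f)$ whenever $f(x)$ is finite.

For subsets $A,A'$ of $X$, we set

$$U(A,s):=\{x:d(x,A)<s\},\qquad B(A,s):=\{x:d(x,A)\le s\},$$

$$e(A,A'):=\sup_{x\in A}d(x,A'),\qquad d(A,A'):=\max(e(A,A'),e(A',A)),$$

$$d_r(A,A'):=\max(e(A\cap B_r,A'),\,e(A'\cap B_r,A)).$$

Let $N(A,s)$ be the supremum of the cardinalities of the subsets of $A$ whose points are at mutual distances greater than $s$. In a normed vector space (n.v.s.) of dimension $n$, a comparison of volumes gives

$$N(A,s)\le(1+2s^{-1}\operatorname{diam}A)^n.\tag{2}$$

For functions, $d_r(g,h)$ is the distance $d_r$ between the epigraphs, where $X\times\mathbb R$ has the maximum metric and the base point $(0,0)$. Thus, if $d_r(g,h)<\delta$, then

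$$x\in B_r,\ |t|\le r,\ g(x)\le t\ \Rightarrow\ h(y)<t+\delta\ \text{ for some } y\in U(x,\delta).\tag{3}$$

Given $\beta,r>0$ and a nonempty set $Q\subset B_r$, we introduce

$$\mathcal F:=\{g:\ |m_g|+2\beta\le r,\ S_g(2\beta)\subset Q\},\qquad D:=\operatorname{diam}Q.$$

Our estimates are uniform over this family. The two facts of this section are essentially known. The first comes from the connectedness argument of Ref. 2, Proposition 3.2, and the second is a form of Ref. 6, Proposition 2.2.

**Proposition 2.1.** Suppose that $m_f$ is finite and $S_f(4\beta)$ is bounded. Let $Q:=U(S_f(4\beta),\beta)$, and let $r\ge|m_f|+3\beta$ be such that $Q\subset B_r$. Then $\mathcal F$ contains $f$ and every inf-connected $g$ with $d_r(f,g)<\beta$.

**Proof.** Clearly $f\in\mathcal F$. Let $A:=[g\le m_f+3\beta]$. By (3), $A\cap B_r\subset Q$, so $A$ is covered by the disjoint open sets $Q$ and $X\setminus B_r$.

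Take $\delta\in(d_r(f,g),\beta)$. Applying (3) to a point of $S_f(\beta-\delta)$, we get $y\in Q$ with $g(y)<m_f+\beta$. Hence $m_g<m_f+\beta$ and $A$ meets $Q$. As $A$ is connected, $A\subset Q$.

If $g(x)\le m_f-\beta$ for some $x$, then $x\in A\subset B_r$, and (3) gives a point where $f<m_f$, which is impossible. Thus $|m_g-m_f|\le\beta$. It follows that $|m_g|+2\beta\le r$ and $S_g(2\beta)\subset A\subset Q$. □

**Lemma 2.1.** For $g,h\in\mathcal F$, one has $|m_g-m_h|\le d_r(g,h)$ and

$$S_g(t)\subset U(S_h(t+2\delta),\delta),\qquad t\in[0,2\beta],\ \delta>d_r(g,h).\tag{4}$$

**Proof.** For $x\in S_g(t)$, (3) gives $y\in U(x,\delta)$ with $h(y)<m_g+t+\delta$. Since $S_g(t)\ne\varnothing$ for $t>0$, we get $m_h\le m_g+d_r(g,h)$. By symmetry, $m_g\le m_h+d_r(g,h)$. Therefore $y\in S_h(t+2\delta)$. □

## 3. Hölderian Behavior of Approximate Solution Sets

The inclusion (4) changes the tolerance. We shall see that this change has little effect at most tolerances, because the sets $S_g(t)$ are nested. Our first estimate holds in any metric space.

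**Proposition 3.1.** For $g,h\in\mathcal F$, $b\in(0,\beta]$, and $x\in X$, one has

$$\frac1b\int_0^b|d(x,S_g(t))-d(x,S_h(t))|\,dt\le\Big(1+\frac{4D}{b}\Big)d_r(g,h).\tag{5}$$

**Proof.** Let $\delta>d_r(g,h)$. On $(0,2\beta]$, the functions $a_g(t):=d(x,S_g(t))$ and $a_h(t):=d(x,S_h(t))$ are nonincreasing, with values in $[d(x,Q),d(x,Q)+D]$. If $2\delta>b$, the left side of (5) is at most $D\le2D\delta/b$.

Suppose that $2\delta\le b$. By (4), $a_h(t+2\delta)\le a_g(t)+\delta$, and likewise with $g$ and $h$ exchanged. Hence

$$|a_g(t)-a_h(t)|\le\delta+[a_g(t)-a_g(t+2\delta)]+[a_h(t)-a_h(t+2\delta)].$$

The integral of the first bracket over $(0,b]$ equals $\int_0^{2\delta}[a_g(t)-a_g(b+t)]\,dt\le2\delta D$. The same bound holds for the second. Let $\delta$ decrease to $d_r(g,h)$. □

To reach the Hausdorff distance, the supremum over $x$ must be taken before integrating, and here the dimension matters. For $g\in\mathcal F$, let

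$$\Delta_g(\epsilon,\delta):=\sup\{d(S_g(\epsilon),S_h(\epsilon)):\ h\in\mathcal F,\ d_r(g,h)<\delta\}.$$

We consider two situations, each with its own exponent $p$:

(H1) $X$ is a n.v.s. of dimension $n\ge1$, and $p:=n$;

(H2) $X$ is the Euclidean space $\mathbb R^n$, $g$ is quasiconvex, and $p:=(n+1)/2$.

In (H2), the functions $h$ need not be quasiconvex. This case relies on a known volume estimate; see Ref. 11, Theorem 3.8, and Ref. 12 for an earlier use of the same geometry. We prove the form that we need. Let $\kappa_n$ be the volume of the Euclidean unit ball of $\mathbb R^n$, with $\kappa_0=1$.

**Lemma 3.1.** Let $A\subset A'$ be nonempty convex subsets of the Euclidean space $\mathbb R^n$, and let $R>0$ satisfy $\operatorname{diam}A'\le R$. Then

$$\operatorname{vol}B(A',R)-\operatorname{vol}B(A,R)\ge n^{-1}\kappa_{n-1}R^{(n-1)/2}e(A',A)^{(n+1)/2}.$$

**Proof.** We may assume that both sets are closed and that $s:=e(A',A)>0$; note that $s\le R$. Take $x\in A'$ with $d(x,A)=s$. Let $y$ be its projection on $A$, and let $u:=(x-y)/s$. Then

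$$B(A,R)\subset\{z:\langle z-x,u\rangle\le R-s\}.$$

The part of the ball $B(x,R)\subset B(A',R)$ outside this half-space contains an open cone of height $s$, whose base has radius $(2Rs-s^2)^{1/2}\ge(Rs)^{1/2}$. The volume of this cone gives the bound. □

**Proposition 3.2.** Let $g\in\mathcal F$, $b\in(0,\beta]$, $\delta\in(0,\beta/2]$, $K:=S_g(b+2\delta)$, and $R:=\operatorname{diam}K$. For $s\ge0$, let

$$E:=\{\epsilon\in(0,b]:\ \Delta_g(\epsilon,\delta)>\delta+s\}.$$

(a) If $s\ge R$, then $E$ is empty.

(b) If $s>0$, then $E$ is covered by at most $N(K,s)$ intervals of length $8\delta$.

(c) If $s>0$ and (H1) or (H2) holds, then $E$ is covered by at most $\frac18(40R/s)^p$ such intervals.

**Proof.** Let $h\in\mathcal F$ with $d_r(g,h)<\delta$. For $\epsilon\in(0,b]$, the sets $S_g(\epsilon)\subset K$ and $S_h(\epsilon)\subset U(K,\delta)$ are nonempty. This gives (a).

For $\epsilon\in(2\delta,b]$, (4) yields

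$$S_h(\epsilon)\subset U(S_g(\epsilon+2\delta),\delta),\qquad S_g(\epsilon-2\delta)\subset U(S_h(\epsilon),\delta).$$

Since $S_g(\epsilon-2\delta)\subset S_g(\epsilon)\subset S_g(\epsilon+2\delta)$, we get

$$\Delta_g(\epsilon,\delta)\le\delta+e(S_g(\epsilon+2\delta),S_g(\epsilon-2\delta)).\tag{6}$$

Let $\epsilon_1<\dots<\epsilon_k$ be a maximal family in $E\cap(2\delta,b]$ with gaps at least $4\delta$. Then $E$ is covered by $(0,2\delta]$ and the intervals $[\epsilon_i-4\delta,\epsilon_i+4\delta]$. It remains to bound $k+1$.

If $k=0$, then $k+1\le N(K,s)$. Otherwise, (6) provides $x_i\in S_g(\epsilon_i+2\delta)$ with $d(x_i,S_g(\epsilon_i-2\delta))>s$. Choose also $x_0\in S_g(\epsilon_1-2\delta)$. For $0\le i<j\le k$, we have $x_i\in S_g(\epsilon_j-2\delta)$, so $d(x_i,x_j)>s$. Thus $k+1\le N(K,s)$, which proves (b).

For (c), we may assume that $s<R$. Under (H1), (2) gives $8(k+1)\le8(3R/s)^n\le(40R/s)^n$.

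Under (H2), the function $v(t):=\operatorname{vol}B(S_g(t),R)$ is nondecreasing on $(0,b+2\delta]$ and bounded by $\kappa_n(2R)^n$. By Lemma 3.1, it increases by at least $n^{-1}\kappa_{n-1}R^{(n-1)/2}s^p$ on each of the nonoverlapping intervals $[\epsilon_i-2\delta,\epsilon_i+2\delta]$. As $\kappa_n\le2\kappa_{n-1}$, we get $k\le n4^p(R/s)^p$. Since $8n+2\le10^p$,

$$8(k+1)\le(8n+2)4^p(R/s)^p\le(40R/s)^p.\qquad\square$$

We can now state the extension of Penot's theorem. Its assumption on $f$ follows from his, because $S_f(t)\subset B(S_f,\varphi(t))$ and $\varphi(t)$ is finite for small $t$. Assertion (b) with $\epsilon=0$ is his conclusion about the minimizers.

**Theorem 3.1.** Suppose that $m_f$ is finite and that $S_f(4\beta)$ is bounded for some $\beta>0$. Take $Q$ and $r$ as in Proposition 2.1, and let $D:=\operatorname{diam}Q$. Let $\mathcal N$ consist of $f$ and all inf-connected functions $g$ with $d_r(f,g)<\beta$.

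(a) All $g,h\in\mathcal N$ satisfy $|m_g-m_h|\le d_r(g,h)$, as well as (5) for every $x\in X$ and $b\in(0,\beta]$.

(b) If $S_f\neq\varnothing$ and $\varphi$ is an u.s.c. conditioner for $f$, then, for $g\in\mathcal N$ and $\epsilon\in[0,2\beta]$,

$$e(S_g(\epsilon),S_f)\le d_r(f,g)+\varphi(\epsilon+2d_r(f,g)).$$

If $g\in\mathcal N$ is l.s.c. for a topology in which $B_r$ is compact, then $S_g\ne\varnothing$.

(c) Let $g\in\mathcal N$, and assume (H1) or (H2). Given $b\in(0,\beta]$, $\delta\in(0,\beta/2]$, and $\theta\in(0,1)$, there is a set $E$ of measure at most $\theta b$ such that

$$d(S_g(\epsilon),S_h(\epsilon))\le\delta+40R\Big(\frac{\delta}{\theta b}\Big)^{1/p},\qquad R:=\operatorname{diam}S_g(b+2\delta)\le D,\tag{7}$$

for all $\epsilon\in(0,b]\setminus E$ and all $h\in\mathcal N$ with $d_r(g,h)<\delta$. The set $E$ does not depend on $h$.

**Proof.** By Proposition 2.1, $\mathcal N\subset\mathcal F$. So (a) follows from Lemma 2.1 and Proposition 3.1.

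By (4), $e(S_g(\epsilon),S_f)\le\delta+\varphi(\epsilon+2\delta)$ for every $\delta>d_r(f,g)$. Upper semicontinuity gives the estimate in (b). Existence follows from the inclusion $S_g(2\beta)\subset B_r$.

For (c), apply Proposition 3.2 with $s:=40R(\delta/(\theta b))^{1/p}$. If $R=0$, there is no exceptional tolerance. Otherwise, the covering intervals have total length at most $\delta(40R/s)^p=\theta b$. □

For instance, if $f$ has a unique minimizer and a conditioner $\varphi$, then (7) with $g=f$ gives

$$d(S_f(\epsilon),S_h(\epsilon))\le\delta+80\,\varphi(b+2\delta)\Big(\frac{\delta}{\theta b}\Big)^{1/p}.$$

For fixed $b$ and $\theta$, this two-sided bound tends to $0$ with $\delta$, whereas the one-sided bound in (b) tends to $\varphi(\epsilon)$.

Next we fix the tolerance and let $\delta\to0$. By a *rate*, we mean an increasing homeomorphism of $\mathbb R_+$.

**Theorem 3.2.** Let $g\in\mathcal F$.

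(a) Under (H1), let $\psi$ be a rate with $\int_0^1\psi(t)^{-n}dt<\infty$. Then $\Delta_g(\epsilon,\delta)=o(\psi(\delta))$ for almost every $\epsilon\in(0,\beta]$.

(b) Under (H2), $\Delta_g(\epsilon,\delta)=O(\delta^{2/(n+1)})$ for almost every $\epsilon\in(0,\beta]$.

(c) Under (H1) or (H2), let $0<\alpha<1/p$. Then $\Delta_g(\epsilon,\delta)=O(\delta^\alpha)$ for all $\epsilon\in(0,\beta]$ outside a set of Hausdorff dimension at most $p\alpha$.

**Proof.** (a) Fix a positive integer $j$. For large $k$, let $E_k$ be the set of Proposition 3.2 for $b=\beta$, $\delta=2^{-k}$, and $s=\psi(2^{-k-1})/j$. Its outer measure is at most $2^{-k}(40Dj)^n\psi(2^{-k-1})^{-n}$. These numbers are summable, by comparison with the integral.

By the Borel–Cantelli lemma, almost every $\epsilon$ lies in only finitely many $E_k$. Since $\Delta_g(\epsilon,\cdot)$ is nondecreasing, such an $\epsilon$ satisfies

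$$\Delta_g(\epsilon,\delta)\le2\delta+\psi(\delta)/j$$

for all small $\delta$. Moreover, $\delta\psi(\delta)^{-n}\le\int_0^\delta\psi^{-n}\to0$, so $\delta=o(\psi(\delta))$. As $j$ is arbitrary, (a) follows.

(b) The monotone function $v(t):=\operatorname{vol}B(S_g(t),D+1)$ has a finite derivative at almost every $\epsilon$. At such a point, $v(\epsilon+2\delta)-v(\epsilon-2\delta)=O(\delta)$. Apply Lemma 3.1 and (6).

(c) Now let $E_k$ correspond to $\delta=2^{-k}$ and $s=2^{-k\alpha}$. It is covered by $O(2^{kp\alpha})$ intervals of length $8\cdot2^{-k}$. Hence $\limsup_kE_k$ has zero $q$-dimensional Hausdorff measure for every $q>p\alpha$. Outside this set, monotonicity in $\delta$ gives the estimate. □

For example, (a) applies when $\psi(t)=t^{1/n}|\log t|^a$ near $0$, with $a>1/n$. The next result shows that, for $n\ge2$, the integral condition in (a) is necessary and the rate in (b) cannot be improved, even under Penot's assumptions. The second construction resembles the nested planar convex sets of Ref. 7.

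**Proposition 3.3.** Let $X$ be the Euclidean space $\mathbb R^n$ with $n\ge2$, and let $\psi$ be a rate such that either

(a) $\int_0^1\psi(t)^{-n}dt=\infty$, or

(b) $\psi(t)=o(t^{2/(n+1)})$ as $t\to0$.

Then there is a l.s.c. function $f$ with bounded domain and $m_f=0$, inf-connected in case (a) and quasiconvex in case (b), such that the functions $f_\tau:=\max(f-\tau,0)$ satisfy

$$\limsup_{\tau\to0_+}\frac{d(S_{f_\tau}(\epsilon),S_f(\epsilon))}{\psi(\tau)}=\infty\qquad\text{for every }\epsilon\in[0,1).$$

Here $d_r(f,f_\tau)\le\tau$ for every $r$, and $f_\tau$ is inf-connected or quasiconvex along with $f$. By compactness of the sublevel sets, $t\mapsto e(S_f(t),S_f)$ is an u.s.c. conditioner vanishing at $0$.

**Proof.** We construct an increasing, uniformly bounded family $(K_t)_{t\ge0}$ of nonempty compact sets, connected in case (a) and convex in case (b). For each integer $m\ge1$, we also construct finitely many points $x_{m,i}$ and durations $\tau_{m,i}\in(0,1/m]$ with $\sum_i\tau_{m,i}\ge1$. With $t_{m,i}:=\tau_{m,1}+\dots+\tau_{m,i}$ and $t_{m,0}:=0$, they will satisfy

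$$x_{m,i}\in K_{t_{m,i}},\qquad d(x_{m,i},K_t)\ge m\psi(\tau_{m,i})\quad\text{for }t<t_{m,i}.\tag{8}$$

This suffices. Indeed, let $f(x):=\inf\{t\ge0:x\in K_t\}$. The sets $S_f(t)=\bigcap_{t'>t}K_{t'}$ are compact, and connected or convex according to the case. Also $S_{f_\tau}(\epsilon)=S_f(\epsilon+\tau)$. Given $\epsilon\in[0,1)$ and $m$, choose $i$ with $t_{m,i-1}\le\epsilon<t_{m,i}$, and put $\tau:=\tau_{m,i}\le1/m$. By (8), $x_{m,i}$ belongs to $S_{f_\tau}(\epsilon)$ and is at distance at least $m\psi(\tau)$ from $S_f(\epsilon)$.

*Case (a).* Let $K_0:=[0,1]^{n-1}\times\{0\}$. Fix $m$ and put $\ell:=4^{-m}$. The cube $P_m:=\ell([2,3]\times[0,1]^{n-1})$ has its bottom face in $K_0$ and is at distance at least $\ell$ from every other cube $P_{m'}$.

For $k\ge1$, call a point of this face a *foot of generation $k$* if its coordinates are multiples of $2^{-k}\ell$, the first being an odd multiple. Different generations are disjoint, and generation $k$ has at least $2^{k(n-1)-1}$ feet. Over each of them, erect a vertical segment of height $\ell$, cut into $2^k$ equal closed *steps*. Give each of these steps the duration

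$$u_k:=\psi^{-1}(2^{-k}\ell/m).$$

Generation $k$ has at least $2^{kn-1}$ steps. Since

$$\int_{u_{k+1}}^{u_k}\psi(t)^{-n}dt\le u_k(2^{k+1}m/\ell)^n,$$

the series $\sum_k2^{kn}u_k$ diverges.

Start from a generation with $u_k\le1/m$. List the steps by generation, then by foot, then by increasing height, and stop when their total duration reaches $1$. Let $x_{m,i}$ be the top of the $i$th step and $\tau_{m,i}$ its duration.

Let $K_t$ be the union of $K_0$ and all listed steps, for all $m$, with $t_{m,i}\le t$. This set is connected. It is compact, because each cube contains finitely many listed steps and the cubes shrink to $0\in K_0$. The top of a step of generation $k$ in $P_m$ is at distance at least $2^{-k}\ell=m\psi(u_k)$ from $K_0$, from the earlier steps in $P_m$, and from the other cubes. So (8) holds.

*Case (b).* Let $K_0$ be the closed unit ball. Choose caps $P_m$ of positive radius in the unit sphere, and numbers $H_m\in(0,1)$, such that

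$$\langle u,u'\rangle\le1-H_m\qquad\text{for }u\in P_m,\ u'\in P_{m'},\ m'\ne m.$$

Small enough caps around distinct points converging to a further point will do.

Fix $m$. For small $s>0$, the cap $P_m$ contains a finite set $Z$ of at least $c\,s^{-(n-1)/2}$ points at mutual distances at least $(2s)^{1/2}$, where $c>0$ does not depend on $s$. Let the $x_{m,i}$ be the points

$$(1+js)u,\qquad u\in Z,\quad j=1,\dots,\lfloor H_m/s\rfloor,$$

listed by nondecreasing $j$. Their number $I$ is at least $c's^{-(n+1)/2}$, with $c'>0$ independent of $s$. Give each the duration $\tau:=1/I$. Then $s\ge(c'\tau)^{2/(n+1)}$, so we can fix $s$ small enough that $\tau\le1/m$ and $m\psi(\tau)\le s$.

Let $K_t$ be the closed convex hull of $K_0$ and all points $x_{m,i}$, for all $m$, with $t_{m,i}\le t$. Consider $x_{m,i}=(1+js)u$ and $t<t_{m,i}$. We claim that every generating point $y$ of $K_t$ satisfies

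$$\langle y,u\rangle\le1+(j-1)s.$$

This is clear for $y\in K_0$, and for points with the same $m$ and a smaller $j$. For another point with the same $m$ and $j$, we have $\langle y,u\rangle\le(1+js)(1-s)\le1+(j-1)s$. For a point coming from a cap $P_{m'}$ with $m'\ne m$, we have $\langle y,u\rangle\le(1+H_{m'})(1-H_{m'})\le1$. Hence $d(x_{m,i},K_t)\ge s$, and (8) holds. □

**Remark 3.1.** In infinite dimensions, the Hausdorff distance can be unstable at every small positive tolerance. In a Hilbert space, take an orthonormal family $(e_q)$ indexed by the rationals of $(0,1)$. Let $K_t$ be the closed convex hull of $0$ and the points $qe_q$ with $q\le t$, and define $f$ and $f_\tau$ as above. Then $f$ is quasiconvex, $S_f=\{0\}$, and $\varphi(t)=t$ is a conditioner. For $q>\epsilon$, the vector $e_q$ is orthogonal to $S_f(\epsilon)$. Hence $d(S_{f_\tau}(\epsilon),S_f(\epsilon))\ge\epsilon$ for all $\epsilon\in(0,1)$ and $\tau>0$.

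## 4. Lipschitzian Enlargements of the Solution Set

We now fix $\epsilon$ and look for a set $\Sigma(g)$ which contains all minimizers of $g$, contains only approximate solutions, and is Lipschitzian in $g$. By Proposition 2.1, when $X$ is a finite-dimensional n.v.s., the next theorem applies to all the inf-connected functions of Theorem 3.1. That neighborhood of $f$ does not depend on $\epsilon$ or $\eta$.

**Theorem 4.1.** Suppose that $X$ is a n.v.s. and that $Q$ is totally bounded. Let $\epsilon\in(0,\beta]$, $\eta>0$, and

$$\Lambda:=D+\eta(1+N(Q,\eta/2)),\qquad L:=16\Lambda\max(2/\epsilon,1/\eta).$$

There is a multifunction $\Sigma$, defined on the inf-connected members of $\mathcal F$, such that any two of them, $g$ and $h$, satisfy

$$S_g(\epsilon/2)\subset\Sigma(g)\subset U(S_g(\epsilon),\eta),\qquad d(\Sigma(g),\Sigma(h))\le L\,d_r(g,h).$$

If $\dim X=n\ge1$, then $L\le32(1+4D/\eta)^n\max(1,2\eta/\epsilon)$.

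**Proof.** Let $c:=\epsilon/(8\Lambda)$ and

$$W_g(x):=\min\Big\{\epsilon,\ \inf_{y\in X}\max\big(g(y)-m_g,\ \epsilon\eta^{-1}\|x-y\|\big)\Big\}.$$

Define the *cost* of a polygonal path $\gamma$, possibly constant, with terminal point $z$ to be

$$\sup_\gamma W_g+W_g(z)+c\operatorname{length}(\gamma).$$

Let $G_g(x)$ be the infimum of the costs of the paths starting at $x$, and set

$$\Sigma(g):=[G_g<\epsilon].$$

Since $G_g\ge W_g$, we have $\Sigma(g)\subset[W_g<\epsilon]\subset U(S_g(\epsilon),\eta)$.

Let us show that

$$[W_g<3\epsilon/4]\subset\Sigma(g),\tag{9}$$

which implies $S_g(\epsilon/2)\subset\Sigma(g)$. Let $A:=S_g(3\epsilon/4)$, and let $Z$ be a maximal subset of $A$ with mutual distances greater than $\eta/2$. It has at most $N:=N(Q,\eta/2)$ points. The closed balls of radius $\eta/2$ centered in $Z$ cover the connected set $A$. Hence the graph joining the points of $Z$ at distance at most $\eta$ is connected. Any two points of $A$ are therefore joined by a polygonal path with vertices in $A$, edges of length at most $\eta$, and total length at most $N\eta$. Every point of this path is within $\eta/2$ of $A$, so $W_g\le3\epsilon/4$ along it.

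If $W_g(x)<3\epsilon/4$, there is $y\in A$ with $\|x-y\|<3\eta/4$, and $W_g\le3\epsilon/4$ on the segment $[x,y]$. Follow this segment, and then a path as above to an arbitrary $z\in A$. The cost is at most

$$3\epsilon/4+(g(z)-m_g)+c\Lambda.$$

Taking the infimum over $z$ gives $G_g(x)\le7\epsilon/8$. This proves (9).

Now let $\delta>d_r(g,h)$. Suppose that $t:=\max(g(y)-m_g,\epsilon\eta^{-1}\|x-y\|)<\epsilon$. By (4), there is $y'\in S_h(t+2\delta)$ with $\|y-y'\|<\delta$, so $W_h(x)\le t+\max(2,\epsilon/\eta)\delta$. Together with $W_h\le\epsilon$ and symmetry, this gives

$$|W_g-W_h|\le\mu/2,\qquad|G_g-G_h|\le\mu,\qquad\text{where }\mu:=2\max(2,\epsilon/\eta)\delta.$$

Let $x\in\Sigma(h)$. We claim that $d(x,\Sigma(g))\le\mu/c=L\delta$.

If $\mu>\epsilon/2$, then $\mu/c>4\Lambda\ge D+\eta$. The claim holds because $x\in U(Q,\eta)$ and $\Sigma(g)$ meets $Q$.

If $\mu\le\epsilon/2$, choose a path from $x$ whose cost for $g$ is less than $\epsilon+\mu$. If its length is at least $\mu/c$, delete its initial part of length $\mu/c$. The remaining path costs less than $\epsilon$, so its initial point lies in $\Sigma(g)$. If its length is less than $\mu/c$, note that its terminal point $z$ satisfies $2W_g(z)<\epsilon+\mu\le3\epsilon/2$, so $z\in\Sigma(g)$ by (9). The claim follows in both cases.

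Exchanging $g$ and $h$, and letting $\delta$ decrease to $d_r(g,h)$, we get the Lipschitz estimate. Finally, in dimension $n$, (2) gives $\Lambda\le2\eta(1+4D/\eta)^n$. □

For $n\ge2$, the order of $L$ is optimal in both $\epsilon$ and $\eta$. The second half of the following proof was suggested by the existence of continua whose hyperspaces are not contractible (Ref. 13).

**Proposition 4.1.** Let $X=\mathbb R^n$, $n\ge2$, with the maximum norm, and let $f$ be the indicator function of $C:=[0,1]^n$. Let $r,\beta,L>0$, $\epsilon\in(0,\beta/4]$, and $\eta\in(0,1/40]$. Suppose that a multifunction $\Sigma$, defined on the l.s.c. inf-connected functions $g$ with $d_r(f,g)<\beta$, satisfies

$$S_g\subset\Sigma(g)\subset B(S_g(\epsilon),\eta),\qquad d(\Sigma(g),\Sigma(h))\le L\,d_r(g,h).$$

Then $L\ge\frac1{288}(5\eta)^{-n}\max(1,\eta/\epsilon)$.

**Proof.** Let $k$ be the largest even integer with $4\eta k\le1$. Then $k\ge10$ and $k\ge1/(5\eta)$. Consider the grid of mesh $4\eta$ on $\{0,4\eta,\dots,4\eta(k-1)\}^n$. Running back and forth through the last $n-1$ coordinates, we see that it contains a $k\times k^{n-1}$ rectangular grid with the same vertices. As $k$ is even, it has a Hamiltonian cycle, whose length is

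$$\lambda:=4\eta k^n\ge400\eta.$$

Let $\gamma:T:=\mathbb R/\lambda\mathbb Z\to C$ parametrize this cycle by arc length, and let $d_T$ denote distance in $T$. Disjoint edges of the grid are at distance at least $4\eta$, so

$$\|\gamma(v)-\gamma(v')\|<4\eta\ \Rightarrow\ d_T(v,v')\le8\eta.\tag{10}$$

Let $I\subset T$ be a closed arc, possibly $T$ itself, and let $u\in I$ and $\tau\in[0,2\epsilon]$. Define $g_{I,u,\tau}$ to be $0$ at $\gamma(u)$, $\tau$ on the rest of $\gamma(I)$, $\beta/2$ on the rest of $C$, and $\infty$ elsewhere. These functions belong to the domain of $\Sigma$. Each epigraph is the union of $\{\gamma(u)\}\times[0,\infty)$, $\gamma(I)\times[\tau,\infty)$, and $C\times[\beta/2,\infty)$. Hence

$$d_r(g_{I,u,\tau},g_{I',u',\tau'})\le\max(d_T(I,I'),d_T(u,u'),|\tau-\tau'|).$$

For $g=g_{I,u,\tau}$, consider the compact set

$$A(g):=\{v\in T:\ \gamma(v)\in S_g(\epsilon),\ d(\gamma(v),\Sigma(g))\le\eta\}.$$

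It contains $u$ and is contained in $I$. It equals $I$ when $\tau=0$, and $\{u\}$ when $\tau=2\epsilon$.

Let $g,h$ be two such functions with $Ld_r(g,h)\le\eta$, and let $v\in A(g)$. There is $y\in\Sigma(h)$ with $\|\gamma(v)-y\|<3\eta$, and there is $\gamma(v')\in S_h(\epsilon)$ with $\|y-\gamma(v')\|\le\eta$. Then $v'\in A(h)$. By (10) and symmetry,

$$Ld_r(g,h)\le\eta\ \Rightarrow\ d_T(A(g),A(h))\le8\eta.\tag{11}$$

Suppose that $g$ is deformed into $h$ during a time $t$, with $I,u,\tau$ varying at speed at most $1$. Dividing the time into $\lceil Lt/\eta\rceil$ equal parts, we obtain

$$d_T(A(g),A(h))\le8Lt+8\eta.\tag{12}$$

First take $I=T$, and let $\tau$ run from $0$ to $2\epsilon$. Then (12) gives $\lambda/2\le16L\epsilon+8\eta$, whence

$$L\ge\lambda/(64\epsilon)=k^n\eta/(16\epsilon).$$

Next let $\omega:=\lambda-9\eta$ and $I:=[0,\omega]$. Regard $A_0(\tau):=A(g_{I,0,\tau})$ and $A_1(\tau):=A(g_{I,\omega,\tau})$ as subsets of the real interval $[0,\omega]$.

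We can deform $g_{I,0,\tau}$ into $g_{I,\omega,\tau}$ in time $18\eta$. To do so, use the arc $[-\xi,\omega]$ and the point $u=-\xi$, with $\xi$ going from $0$ to $9\eta$. At the end, $u=\omega$ in $T$. Then keep $u=\omega$ and let $\xi$ return to $0$. By (12),

$$d_T(A_0(\tau),A_1(\tau))\le144L\eta+8\eta.\tag{13}$$

Let $q(\tau):=\max(\max A_0(\tau),\ \omega-\min A_1(\tau))$, so that $q(2\epsilon)=0$ and $q(0)=\omega$. The gap $T\setminus I$ has length $9\eta$, so two points of $I$ within $8\eta$ in $T$ are within $8\eta$ in $[0,\omega]$. By (11), $q$ changes by at most $8\eta$ when $\tau$ changes by at most $\eta/L$. Hence some $\tau$ satisfies

$$\lambda/4\le q(\tau)\le\lambda/4+8\eta.$$

For this $\tau$, we have $A_0\subset[0,q]$ and $A_1\subset[\omega-q,\omega]$, and either $q\in A_0$ or $\omega-q\in A_1$. Therefore

$$d_T(A_0,A_1)\ge\min(\omega-2q,\ q+9\eta)\ge\lambda/4.$$

With (13), this gives $L\ge\lambda/(1152\eta)=k^n/288$. The two bounds on $L$ yield the result. □

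**Remark 4.1.** Letting $\eta\to0$ in Proposition 4.1 shows that one cannot require $\Sigma(g)\subset S_g(\epsilon)$ in Theorem 4.1. The same proof applies, for every $n$ at once, to the cube $[0,1]^{\mathbb N}$ of $\ell^\infty$. So total boundedness cannot be replaced by boundedness.

Connectedness cannot be dropped either. On $\mathbb R$, let $g_\tau(0)=0$, $g_\tau(1)=\tau$, and $g_\tau=\infty$ elsewhere, and take $\eta<1/2$. The inclusions of Theorem 4.1 force $d(1,\Sigma(g_\tau))$ to vanish at $\tau=0$, to be at least $1-\eta$ at $\tau=2\epsilon$, and to avoid $(\eta,1-\eta)$. Thus $\Sigma$ cannot even be continuous.

For quasiconvex functions, neither compactness nor the parameter $\eta$ is needed, although Remark 3.1 shows that the sets $S_g(\epsilon)$ themselves may be unstable. We average these sets over the tolerance, in the manner of a set-valued integral (Ref. 14).

**Theorem 4.2.** Let $X$ be any n.v.s., and let $\epsilon\in(0,\beta]$. There is a convex-valued multifunction $\Sigma$, defined on the quasiconvex members of $\mathcal F$, such that any two of them, $g$ and $h$, satisfy

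$$S_g(\epsilon/2)\subset\Sigma(g)\subset S_g(\epsilon),\qquad d(\Sigma(g),\Sigma(h))\le(1+4D/\epsilon)\,d_r(g,h).$$

**Proof.** For $k\ge0$, consider the Minkowski average

$$A_k:=2^{-k}\sum_{i=0}^{2^k-1}S_g\big((1+i2^{-k})\epsilon/2\big).$$

The sublevel sets are convex and nested, so the $A_k$ are convex and

$$S_g(\epsilon/2)=A_0\subset A_1\subset\dots\subset S_g(\epsilon).$$

Let $\Sigma(g)$ be their union.

Fix a unit vector $u\in X^*$, and let $\sigma_g(t):=\sup\langle u,S_g(t)\rangle$. This function is nondecreasing and bounded on $[\epsilon/2,\epsilon]$. Its Riemann sums converge, so

$$\sup\langle u,\Sigma(g)\rangle=\frac2\epsilon\int_{\epsilon/2}^{\epsilon}\sigma_g(t)\,dt.$$

Let $\delta>d_r(g,h)$. If $2\delta>\epsilon$, then $d(\Sigma(g),\Sigma(h))\le D\le2D\delta/\epsilon$. Otherwise, (4) gives $\sigma_g(t)\le\sigma_h(t+2\delta)+\delta$, while

$$\int_{\epsilon/2}^{\epsilon}[\sigma_h(t+2\delta)-\sigma_h(t)]\,dt=\int_0^{2\delta}[\sigma_h(\epsilon+t)-\sigma_h(\epsilon/2+t)]\,dt\le2\delta D.$$

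Hence $\sup\langle u,\Sigma(g)\rangle\le\sup\langle u,\Sigma(h)\rangle+(1+4D/\epsilon)\delta$. Since $u$ is arbitrary and $\Sigma(h)$ is convex, the Hahn–Banach theorem gives $e(\Sigma(g),\Sigma(h))\le(1+4D/\epsilon)\delta$. Exchange $g$ and $h$, and let $\delta$ decrease to $d_r(g,h)$. □

**Example 4.1.** Let $Q$ be a segment of length $D>0$. Let $g_\tau$ be $0$ at one endpoint, $\tau$ on the rest of $Q$, and $\infty$ elsewhere. If $S_g\subset\Sigma(g)\subset S_g(\epsilon)$, then $\Sigma(g_0)=Q$, while $\Sigma(g_\tau)$ is that endpoint for $\tau>\epsilon$. So the Lipschitz constant is at least $D/\epsilon$, and the order in Theorem 4.2 is optimal. The set $S_{g_\tau}(\epsilon)$ jumps at $\tau=\epsilon$, which also shows that exceptional tolerances are needed in Section 3.

## 5. Application to Best Approximation

Ref. 2, Proposition 5.1, estimates the projection of a fixed point on a variable closed convex subset of a uniformly convex Banach space. In finite dimensions, our results give a two-sided estimate for near-best approximations, with an arbitrary norm, arbitrary sets, and a variable point. For a nonempty set $C\subset X$, let

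$$P_C(w,\epsilon):=\{x\in C:\ \|x-w\|\le d(w,C)+\epsilon\}.$$

**Proposition 5.1.** Let $X$ be a n.v.s. of dimension $n\ge1$, let $C\subset X$ be nonempty, let $w\in X$, and put $r:=\|w\|+d(w,C)+4$. Let $\psi$ be a rate with $\int_0^1\psi(t)^{-n}dt<\infty$. Then, for almost every $\epsilon\in(0,1]$,

$$d(P_C(w,\epsilon),P_{C'}(w',\epsilon))=o(\psi(\delta))\qquad\text{as }\delta\to0,$$

uniformly over all $C'$ and $w'$ with $d_r(C,C')+\|w-w'\|<\delta$.

**Proof.** Take $\beta:=1$ and $Q:=B(w,d(w,C)+4)\subset B_r$. With $i_C$ denoting the indicator function of $C$, let

$$g:=\|\cdot-w\|+i_C,\qquad h:=\|\cdot-w'\|+i_{C'}.$$

The triangle inequality gives $d_r(g,h)\le d_r(C,C')+\|w-w'\|<\delta$. For $\delta\le1$, it also gives $0\le m_h\le d(w,C)+1$, because $P_C(w,1)\subset B_r$. Hence $S_h(2)\subset Q$, and both $g$ and $h$ belong to $\mathcal F$. Apply Theorem 3.2(a). □

## 6. Conclusions

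For perturbations with connected sublevel sets, the one-sided estimate (1) has two-sided counterparts once approximate solutions are admitted. In dimension $n\ge2$, the $\epsilon$-solution sets are Hölderian at most tolerances, with optimal exponent $1/n$, or $2/(n+1)$ in the Euclidean quasiconvex case. A Lipschitzian enlargement of the solution set exists at every small tolerance. Its constant has optimal order $\eta^{-n}(1+\eta/\epsilon)$ for inf-connected functions in dimension $n\ge2$, and $1/\epsilon$ for quasiconvex functions on any normed space.

We have not decided whether the dimension bound of Theorem 3.2(c) is attained, and we have not studied the cost of computing the enlargements.
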